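# Dynamic Regret under Functional Variation: A Second Gradient Is Worth Infinitely Many Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex losses with functional variation $V_T$, strongly adaptive methods have dynamic regret $\tilde O(\sqrt{TV_T})$, a rate usually regarded as optimal. We ask how it depends on the order $\beta$ of smoothness of the expected losses in the decision variable. We find the minimax rate for every $\beta\ge1$ in each fixed dimension, up to logarithms. With one stochastic gradient per round, only smoothness *above* order two helps. Existing strongly adaptive methods are then optimal, and their rate tends to $T^{1/3}V_T^{2/3}$ as $\beta\to\infty$. With two gradients of the same loss, only smoothness *up to* order two helps, and a new algorithm attains $T^{1/3}V_T^{2/3}$ already at $\beta=2$. Observing the entire loss gives no further improvement. Neither upper bound requires knowledge of $V_T$.

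## 1 Introduction

In online convex optimization, a learner picks $w_t$ from a convex set $\Omega\subset\mathbb R^d$ and is then charged a convex loss $f_t(w_t)$. When the environment drifts, one may ask for a small *strongly adaptive regret*,
$$\text{SA-Regret}(T,\tau)=\max_{I}\Big(\sum_{t\in I}f_t(w_t)-\min_{w\in\Omega}\sum_{t\in I}f_t(w)\Big),$$
where $I$ ranges over intervals of length $\tau$. One may instead ask for a small *dynamic regret*, which compares each decision with the best one for its round.

Zhang et al. (2018) showed that the first guarantee implies the second. For strongly convex losses with functional variation $V_T$, they obtained $O(\sqrt{TV_T\log T})$ and concluded near-optimality from a lower bound of Besbes et al. (2015). However, their learner has full access to each loss, whereas the lower bound allows only one noisy gradient per round.

Some randomness is needed for any such lower bound. If the losses are deterministic and fully observed, playing the previous minimizer has dynamic regret $O(1+V_T)$. We therefore let $f_1,\dots,f_T$ be independent random functions with means $F_t=\mathbb Ef_t$, and define
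$$\text{D-Regret}=\mathbb E\sum_{t=1}^T\Big(F_t(w_t)-\min_\Omega F_t\Big),\qquad V_T=\sum_{t=2}^T\|F_t-F_{t-1}\|_\infty ,$$
where $\|\cdot\|_\infty$ is the supremum over $\Omega$. After playing $w_t$, the learner sees $\nabla f_t$ at one point of its choice, or at two points, or it sees all of $f_t$.

The conversion of Zhang et al. (2018) charges $2v$ per round for keeping an old minimizer after the loss has changed by $v$, however regular the losses are. This raises a question: *does smoothness in $w$ make drift in $t$ cheaper, and do strongly adaptive methods collect the whole gain?* Table 1 gives the answer.

**Table 1.** The exponent $\gamma$ in the minimax dynamic regret $\tilde\Theta\big(T(V/T)^\gamma\big)$, for a budget $V_T\le V$ with $1\le V\le T$, smoothness of order $\beta$, and fixed $d$.

| Feedback | $1\le\beta\le2$ | $\beta\ge2$ |
|---|---|---|
| One gradient | $1/2$ (known) | $\dfrac{2\beta-2}{3\beta-2}$ |
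| Two gradients, or the entire loss | $\dfrac{2}{5-\beta}$ | $2/3$ |

Our contributions are as follows.

- For $\beta\in[1,2]$, we give an efficient two-gradient algorithm with dynamic regret $\tilde O\big(T(dV/T)^{2/(5-\beta)}\big)$. If $\nabla F_t$ is Lipschitz, this replaces $\sqrt{TV}$ by $T^{1/3}(dV)^{2/3}$. The sampled losses need not be smooth.
- For $\beta>2$, every strongly adaptive method already beats $\sqrt{TV}$, in any dimension. For example, Lipschitz Hessians give $\tilde O(T^{3/7}V^{4/7})$.
- We prove matching lower bounds. They also show that strong adaptivity alone cannot imply the two-gradient rate when $\beta>1$.

## 2 Related Work

### 2.1 Adaptive Regret

Adaptive regret is due to Hazan and Seshadhri (2007), and its strong form to Daniely et al. (2015). For strongly convex losses with bounded gradients, the IFLH algorithm of Zhang et al. (2018), with base $\lceil\sqrt T\rceil$, has $\text{SA-Regret}(T,\tau)=O(\log T)$ for all $\tau$, independently of $d$. Wang et al. (2018) use surrogate losses to obtain adaptive regret bounds from one gradient per round.

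### 2.2 Dynamic Regret

Besbes et al. (2015) established the rate $\sqrt{TV_T}$ for smooth, strongly convex losses and one noisy gradient. Chen et al. (2019) treated other norms of variation.

In terms of the comparator's path-length $P_T$, the rate is $\tilde\Theta(T^{1/3}P_T^{2/3})$ (Baby and Wang, 2019, 2022; Wang et al., 2026). For square losses with a moving center, $P_T$ and $V_T$ are comparable. The exponent $2/3$ and its lower bound were thus known for that parametric family. In general, a change of size $v$ can move the minimizer by order $\sqrt v$.

Mazzetto and Upfal (2023) and Huang and Wang (2023) learn from drifting samples by choosing one look-back window for the whole empirical loss.

**Discussions.** The path-length rate is attainable with one gradient per round (Wang et al., 2026), so by Theorem 3 it cannot imply our two-gradient bound. To our knowledge, the exponents $2/(5-\beta)$ and $(2\beta-2)/(3\beta-2)$ are new, as is the exponent $2/3$ for general smooth losses.

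Our algorithm borrows several tools:

- gradient differences at reference points (Johnson and Zhang, 2013; Zhou et al., 2018);
- multilevel telescoping (Giles, 2008) and smoothing over balls (Flaxman et al., 2005);
- window selection by confidence sets (Lepski, 1990; Goldenshluger and Nemirovski, 1997);
- optimistic gradient steps (Chiang et al., 2012).

The new step is to give each *spatial scale* of the gradient its own window.

## 3 A Two-Gradient Algorithm

### 3.1 Motivation

**Assumption 1.** The set $\Omega$ is compact and convex, contains the Euclidean unit ball $\mathbb B$, and has diameter at most $B$. Every realization of $f_t$ is $\lambda$-strongly convex, and the oracle returns a measurable subgradient $\nabla f_t$ of norm at most $G$. We write $\nabla F_t=\mathbb E\nabla f_t$.

**Definition 1.** Let $\beta>1$ and $\nu=\lceil\beta\rceil-1$. A function $F$ is *$(\beta,H)$-smooth* if it is $\nu$ times differentiable on $\Omega$ and $\|D^\nu F(x)-D^\nu F(y)\|\le H\|x-y\|^{\beta-\nu}$ in operator norm.

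**Assumption 2.** Every $F_t$ is $(\beta,H)$-smooth, with gradient $\nabla F_t$. For $\beta=1$, nothing is assumed.

Throughout, $V$ is any number with $V\ge\max\{1,V_T\}$, and $\ell=\lceil\log_2T\rceil+1$. The letter $C$ denotes constants that depend only on $\lambda,G,B,H$, and also on $\beta$ when $\beta>2$.

The algorithm rests on two facts. The first is that averaged gradients drift slowly at coarse scales.

**Lemma 1.** If $h$ is Lipschitz on $\Omega$, $c+r\mathbb B\subseteq\Omega$, and $u$ is uniform on $\mathbb B$, then $\|\mathbb E\nabla h(c+ru)\|\le\sqrt d\,\|h\|_\infty/r$.

The second is that gradient differences have little noise at fine scales. Kinks of convex functions cannot cancel in expectation, so a smooth mean makes them rare in any small region.

**Lemma 2.** Under Assumptions 1 and 2 with $\beta\in[1,2]$, all $x\neq y$ in $\Omega$ satisfy
$$\mathbb E\|\nabla f_t(x)-\nabla f_t(y)\|^2\le C\sqrt d\,\|x-y\|^{\beta-1}.$$

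To see how these combine, ignore $d$ and aim for accuracy $\epsilon$. Consider the difference between the gradients averaged at radii $r$ and $2r$. By Lemma 1, it must be relearned about $V/(\epsilon r)$ times. By Lemma 2, each relearning costs about $r^{\beta-1}$ in cumulative squared error. For $r\ge\epsilon$, the product is at most $V\epsilon^{\beta-3}$. Balancing this against $T\epsilon^2$ suggests the exponent $2/(5-\beta)$.

The remaining difficulty is that the averages must be taken near a moving decision. We center them at *anchors* that move rarely, and pay for the moves out of the regret itself.

### 3.2 Laddered Gradient Descent (LGD)

Fix $\beta\in[1,2]$ and $\epsilon=2^{-K}\in[1/T,1]$, where $K$ is an integer. Put $q=K+2$, $\kappa=\sqrt d\,\epsilon^{\beta-3}$, and
$$A=A_0\ell^2,\qquad n=\lceil\Lambda^2A^2\ell^3\kappa\rceil,\qquad\eta=\Lambda/n .$$
Here $A_0,\Lambda\ge1$ are sufficiently large constants depending on $\lambda,G,B,H$. For $k=0,\dots,K$, put
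$$r_k=2^{-k},\qquad\sigma_k=\sqrt d\,r_k^{\beta-1},\qquad\rho_k(m)=A\big(\sqrt{\sigma_k/m}+1/m\big).$$

Level $k\le K$ has an anchor $c_k\in\Omega$ and probes $p_k(u)=(1-r_k)c_k+r_ku$, which lie in $\Omega$ for $u\in\mathbb B$. In round $t$, we set $p_{K+1}(u)=w_t$ and interpret $\nabla f_t(p_{-1}(u))$ as $0$. The projection onto $\Omega$ is denoted by $\Pi$.

**Algorithm 1 (LGD).** Set $\bar w_1=c_0=\dots=c_K=0$. Divide time into blocks of $n$ rounds, the last possibly shorter. In block $j$:

1. Set $x\leftarrow\bar w_j$. For each $k$ with $\|c_k-\bar w_j\|>r_k$, set $c_k\leftarrow\bar w_j$.
2. In each round $t$ of the block:
   - For each $k\le K$, form a forecast $\hat\theta_{t,k}$ as follows. Start from $0$. For the powers of two $m<t$, in decreasing order, project onto the ball with center $\frac1m\sum_{s=t-m}^{t-1}Y_{s,k}$ and radius $\rho_k(m)$. Finally, project onto $Ar_k^{\beta-1}\mathbb B$.
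   - Put $\mu_t=\sum_{k=0}^K\hat\theta_{t,k}$ and play $w_t=\Pi(x-\eta\mu_t)$.
   - Draw $u$ uniformly from $\mathbb B$ and $i$ uniformly from $\{0,\dots,K+1\}$. Set
   $$Y_{t,i}=q\big(\nabla f_t(p_i(u))-\nabla f_t(p_{i-1}(u))\big),\qquad Y_{t,k}=0\ \text{ for }k\ne i.$$
   - Update $x\leftarrow\Pi\big(x-\eta(\mu_t+Y_{t,K+1})\big)$.
3. Let $\bar w_{j+1}$ be the average of the decisions in the block.

With stored prefix sums, a round takes at most two gradients, two projections onto $\Omega$, and $O(d\log^2T)$ further operations.

### 3.3 Theoretical Guarantees

**Theorem 1.** Under Assumptions 1 and 2 with $\beta\in[1,2]$, LGD satisfies
$$\text{D-Regret}\le C\big(\ell^7dV\epsilon^{\beta-3}+\ell^4T\epsilon^2\big).$$

The best $\epsilon$ depends on $V$. This dependence can be removed without additional queries.

**Corollary 1.** There is a two-gradient algorithm, given only $T,\Omega,\lambda,G,B,H$, such that whenever Assumptions 1 and 2 hold with some $\beta\in[1,2]$,
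$$\text{D-Regret}=\tilde O\big(T(dV/T)^{2/(5-\beta)}\big).$$

## 4 From Smoothness to Minimax Rates

### 4.1 A Sharper Adaptive-to-Dynamic Conversion

We use a classical inequality of Landau–Kolmogorov type, in a form that holds up to the boundary and does not involve $d$.

**Lemma 3.** Let $\Omega$ be as in Assumption 1. If $h$ is $(\beta,H')$-smooth with $\beta>1$, then for all $x\in\Omega$ and $r\in(0,1]$,
$$\|\nabla h(x)\|\le2\nu^2\big(\|h\|_\infty/r+H'B^\beta r^{\beta-1}\big).$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $b=\max\{\beta,2\}$. If an algorithm satisfies $\text{SA-Regret}(T,\tau)\le\Gamma$ for all $\tau$ and all realizations, where $\Gamma>0$, then
$$\text{D-Regret}\le\Gamma+CT(\Gamma V/T)^{\frac{2b-2}{3b-2}}.$$

The case $b=2$ is the conversion of Zhang et al. (2018). The theorem applies to IFLH with $\Gamma=O(\log T)$, and IFLH uses none of $\beta$, $H$ and $V$.

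One gradient per round suffices for this bound. Following Wang et al. (2018), run IFLH on
$$\phi_t(w)=\langle\nabla f_t(w_t),w-w_t\rangle+\tfrac\lambda2\|w-w_t\|^2. \tag{1}$$
This function is $\lambda$-strongly convex, has gradients bounded by $G+\lambda B$, and satisfies $f_t(w_t)-f_t(w)\le\phi_t(w_t)-\phi_t(w)$.

### 4.2 Lower Bounds

**Theorem 3.** Let $\Omega=\mathbb B$ in any dimension, and let $\lambda=1$, $G=4$, $H=6$, $\beta\ge1$ and $1\le V\le T$. Fix a feedback model, and take $\gamma$ from Table 1. For every randomized algorithm, there are losses satisfying Assumptions 1 and 2 with $V_T\le V$ and
$$\text{D-Regret}\ge\tfrac1{800}\,T(V/T)^\gamma .$$

Theorems 2 and 3 give the first row of Table 1. Corollary 1 and Theorem 3 give the second row for $\beta\le2$.

For $\beta>2$ and a unit vector $e$, apply Lemma 3 with $r=1$ to the $(\beta-1,H)$-smooth function $\langle\nabla F_t,e\rangle$. This shows that $F_t$ is $(2,C)$-smooth, so Corollary 1 covers the remaining entry.

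## 5 Analysis

Let $w_t^*$ minimize $F_t$, and write $\Delta_t(w)=F_t(w)-F_t(w_t^*)$. Then
$$\tfrac\lambda2\|w-w_t^*\|^2\le\Delta_t(w)\le GB,\qquad|\Delta_t(w)-\Delta_s(w)|\le2\|F_t-F_s\|_\infty. \tag{2}$$

For $v>0$, the *$v$-partition* groups the rounds $t$ by the integer part of $\frac1v\sum_{s=2}^t\|F_s-F_{s-1}\|_\infty$. It has at most $1+V/v$ intervals, and $\|F_s-F_t\|_\infty\le v$ within each of them.

### 5.1 Proof of Theorem 1

Until the last line, $C$ does not depend on $A_0$ or $\Lambda$. Let $\mathbb E_t$ denote expectation given the rounds before $t$, and let $R$ be the dynamic regret. If block $j$ starts at round $t_j$, put
$$z_j=w^*_{t_j},\qquad D_j=\Delta_{t_j}(\bar w_j),\qquad v_j=\sum_{t\in\text{block }j,\ t<T}\|F_{t+1}-F_t\|_\infty .$$
Convexity and (2) give $nD_{j+1}\le\sum_{t\in\text{block }j}\Delta_t(w_t)+2nv_j$. Since $D_1\le GB$ and $V\ge1$,
$$S:=n\sum_j\mathbb ED_j\le R+CnV. \tag{3}$$

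**Step 1: moments.** Let $\theta_{t,k}=\mathbb E_tY_{t,k}$. The sum of these vectors over $k\le K+1$ telescopes to $\nabla F_t(w_t)$. Hence
$$\mathbb E_t[\mu_t+Y_{t,K+1}]=\nabla F_t(w_t)+e_t,\qquad e_t:=\sum_{k=0}^K(\hat\theta_{t,k}-\theta_{t,k}). \tag{4}$$

During block $j$, we have $\|p_k(u)-\bar w_j\|\le(B+1)r_k$ for $k\le K$. Thus $\|p_k(u)-p_{k-1}(u)\|\le3(B+1)r_k$ for $1\le k\le K$. Assumption 2 and Lemma 2 now give, for $k\le K$,
$$\|Y_{t,k}\|\le2Gq,\qquad\|\theta_{t,k}\|\le Cr_k^{\beta-1},\qquad\mathbb E_t\|Y_{t,k}\|^2\le Cq\sigma_k. \tag{5}$$
When $k=0$ or $\beta=1$, these follow directly from the gradient bound.

For every $r\ge\epsilon$,
$$\sqrt d\,r^{\beta-1}\le\kappa\epsilon r\le\kappa r^2. \tag{6}$$
Applying Lemma 2, and then (6) with $r=\|w_t-\bar w_j\|+(B+1)\epsilon$, yields
$$\mathbb E_t\|Y_{t,K+1}\|^2\le Cq\kappa\big(\epsilon^2+\|w_t-z_j\|^2+\|\bar w_j-z_j\|^2\big). \tag{7}$$

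**Step 2: regret in terms of forecast errors.** Consider one round. Let $x$ and $x'$ be the iterates before and after the update, and write $Y=Y_{t,K+1}$. For any $z\in\Omega$, the two projection steps and Young's inequality give
$$\begin{aligned}
2\eta\langle\mu_t+Y,x'-z\rangle&\le\|x-z\|^2-\|x'-z\|^2-\|x-x'\|^2,\\
2\eta\langle\mu_t,w_t-x'\rangle&\le\|x-x'\|^2-\|w_t-x'\|^2,\\
2\eta\langle Y,w_t-x'\rangle&\le\eta^2\|Y\|^2+\|w_t-x'\|^2.
\end{aligned}$$
Adding these and summing over block $j$, we obtain
$$\sum_t\langle\mu_t+Y_{t,K+1},w_t-z_j\rangle\le\frac{\|\bar w_j-z_j\|^2}{2\eta}+\frac\eta2\sum_t\|Y_{t,K+1}\|^2 .$$
By (4), strong convexity, (2) and Young's inequality, the conditional expectation of the $t$-th term on the left is at least
$$\Delta_t(w_t)-2v_j+\tfrac\lambda4\|w_t-z_j\|^2-\|e_t\|^2/\lambda .$$

On the right, use (7) and $\eta q\kappa\le2/\Lambda$. For large $\Lambda$, the resulting multiples of $\|w_t-z_j\|^2$ are absorbed by the left side. Moreover, $\|\bar w_j-z_j\|^2\le2D_j/\lambda$ and $1/\eta=n/\Lambda$. Summing over the blocks gives
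$$R\le2nV+\frac C\Lambda S+CT\epsilon^2+\frac1\lambda\sum_t\mathbb E\|e_t\|^2. \tag{8}$$

**Step 3: anchor moves.** Let $M_k$ be the number of times that $c_k$ moves, and put $M_{-1}=0$. If $c_k$ moves from $\bar w_i$ to $\bar w_j$, then by (2),
$$r_k^2<2\|\bar w_i-z_j\|^2+2\|\bar w_j-z_j\|^2\le\frac4\lambda\big(D_i+D_j+2\|F_{t_i}-F_{t_j}\|_\infty\big).$$
The time spans of successive moves do not overlap, and each block index occurs in at most two moves. Hence, on every sample path,
$$r_k^2M_k\le\frac8\lambda\Big(\sum_jD_j+V\Big). \tag{9}$$

**Step 4: forecast errors.** We use the Bernstein form of Theorem 3.4 of Pinelis (1994). Suppose martingale differences in a Hilbert space have norms at most $a$, and their conditional second moments sum to at most $s^2$. Then their sum has norm at least $y$ with probability at most $2\exp\big(-y^2/(2s^2+2ay/3)\big)$.

By (5) and $q\le2\ell$, for fixed $k\le K$ and $m<t$, the inequality
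$$\Big\|\frac1m\sum_{s=t-m}^{t-1}(Y_{s,k}-\theta_{s,k})\Big\|\le\rho_k(m) \tag{10}$$
fails with probability at most $2\exp(-A_0\ell/C)$. Choose $A_0$ so large that all these inequalities hold together with probability at least $1-1/T$, and that $\theta_{t,k}\in Ar_k^{\beta-1}\mathbb B$ always.

Suppose all instances of (10) hold, and fix $k\le K$. Take the $(\epsilon r_k/\sqrt d)$-partition, and cut it further whenever $c_k$ or $c_{k-1}$ moves. The number of resulting intervals is at most
$$N_k=1+\frac{\sqrt d\,V}{\epsilon r_k}+M_k+M_{k-1}.$$
Within each interval, Lemma 1 applied to $F_s-F_t$ gives $\|\theta_{s,k}-\theta_{t,k}\|\le2\epsilon$.

Let $t$ be the $i$-th round of its interval, with $i\ge2$, and choose a power of two $m\in[i/2,i-1]$. By (10), the ball of every window of length at most $m$ lies within distance $2\epsilon$ of $\theta_{t,k}$. After the projection for window $m$, the error is therefore at most $2\rho_k(m)+2\epsilon$.

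Projections are nonexpansive, so each later window adds at most $2\epsilon$ to the error. The final projection adds nothing, and it caps the error at $2Ar_k^{\beta-1}$. Using $\min\{1/m,\sigma_k\}\le\sqrt{\sigma_k/m}$, we get
$$\|\hat\theta_{t,k}-\theta_{t,k}\|\le2\min\{\rho_k(m),Ar_k^{\beta-1}\}+2\ell\epsilon\le6A\sqrt{\sigma_k/i}+2\ell\epsilon .$$
The last bound also holds for $i=1$, because $r_k^{\beta-1}\le\sqrt{\sigma_k}$. Squaring and summing,
$$\sum_t\|\hat\theta_{t,k}-\theta_{t,k}\|^2\le CA^2\ell\,\sigma_kN_k+C\ell^2T\epsilon^2 .$$

By (6) and (9), $\sigma_kN_k\le C\kappa\big(\sqrt d\,V+\sum_jD_j\big)$. The event that some instance of (10) fails adds at most $4A^2$ to the expected sum at each level. Applying Cauchy–Schwarz over the $K+1\le\ell$ levels and using the definition of $n$, we obtain
$$\sum_t\mathbb E\|e_t\|^2\le\frac C{\Lambda^2}\big(n\sqrt d\,V+S\big)+C\ell^4T\epsilon^2. \tag{11}$$

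**Step 5: conclusion.** Combining (3), (8) and (11),
$$R\le\frac C\Lambda R+C\big(n\sqrt d\,V+\ell^4T\epsilon^2\big).$$
Take $\Lambda\ge2C$ and rearrange. The theorem follows because $n=O(\ell^7\sqrt d\,\epsilon^{\beta-3})$. ∎

### 5.2 Proof of Corollary 1

We may assume $dV\le T$, since otherwise the bound $GBT$ suffices. Create one copy of LGD for each admissible $\epsilon$ and each $\beta'\in\{1,1+1/\ell,\dots,2\}$, with $BH$ in place of $H$. There are $N=O(\ell^2)$ copies. The assumptions of Theorem 1 hold for those with $\beta'\le\beta$.

Divide time into groups of $N+1$ rounds. At the start of a group, each copy proposes a decision. The learner plays a weighted average of the proposals throughout the group.

The $i$-th round of the group supplies the two gradients for copy $i$. The last round supplies the surrogate (1), which is $\alpha$-exp-concave with $\alpha=\lambda/(G+\lambda B)^2$. We update the weights by exponential weighting on these surrogates, with rate $\alpha$. The surrogate regret against each copy is then at most $(\ln N)/\alpha$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

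Let $R_i$ be the dynamic regret of copy $i$ on its own rounds. By (2), replacing one round of each group by another changes a sum of gaps by at most $2V$. Using this twice, and bounding the incomplete last group trivially, we get
$$\text{D-Regret}\le(N+1)\big(R_i+(\ln N)/\alpha+4V+GB\big).$$

The subsequence seen by copy $i$ has variation at most $V$. It can be extended to length $T$ without adding variation, so Theorem 1 bounds $R_i$. Choose $\beta'\in[\beta-1/\ell,\beta]$, and choose $\epsilon$ within a factor two of $(dV/T)^{1/(5-\beta')}$. Then $R_i=\tilde O\big(T(dV/T)^{2/(5-\beta')}\big)$, and this bound dominates $V$. Replacing $\beta'$ by $\beta$ costs a factor of at most $T^{1/\ell}\le2$. ∎

### 5.3 Proof of Theorem 2

Let $I$ be an interval of the $v$-partition, with first round $s$. Since $w_t$ is independent of $f_t$,
$$\mathbb E\sum_{t\in I}\big(F_t(w_t)-F_t(w_s^*)\big)=\mathbb E\sum_{t\in I}\big(f_t(w_t)-f_t(w_s^*)\big)\le\Gamma .$$

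We claim that $\Delta_t(w_s^*)\le Cv^{2-2/b}$ for $t\in I$. If $b=2$ or $v>1$, this follows from (2). Otherwise, let $h=F_t-F_s$. Lemma 3 with $r=v^{1/\beta}$ shows that $h$ is $L$-Lipschitz with $L=Cv^{1-1/\beta}$. Hence
$$\Delta_t(w_s^*)=h(w_s^*)-h(w_t^*)-\Delta_s(w_t^*)\le L\|w_s^*-w_t^*\|-\frac\lambda2\|w_s^*-w_t^*\|^2\le\frac{L^2}{2\lambda},$$
which proves the claim.

Summing over the intervals gives
$$\text{D-Regret}\le\Gamma(1+V/v)+CTv^{2-2/b}.$$
Now take $v=(\Gamma V/T)^{b/(3b-2)}$. ∎

### 5.4 Proof of Theorem 3

We follow the block argument of Besbes et al. (2015). Let $w^{(1)}$ be the first coordinate of $w$, and let $\mathbf e$ be the first basis vector. Suppose two loss distributions, indexed by $\omega=\pm1$, have means $F_\omega$ and the following properties for some $a\in(0,1]$.

- (a) $\nabla F_\omega(0)=-\omega a\mathbf e$ and $F_\omega(\omega a\mathbf e/3)\le F_\omega(0)-a^2/6$.
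- (b) $\|F_+-F_-\|_\infty\le v$.
- (c) For every query, the two laws of the feedback have Hellinger affinity $\int\sqrt{dP_+dP_-}\ge1-\delta$.

Use blocks of $n=\lceil1/(2\delta)\rceil$ rounds, with an independent uniform sign for each block. By (b), $V_T\le2\delta vT$.

Fix a round $t$, and condition on the earlier blocks and on the learner's random seed. The learner has made at most $n-1$ observations in the current block. Integrating them out in reverse order shows that the two laws of these observations have affinity at least $(1-\delta)^{n-1}\ge1/2$.

By Le Cam's inequality, $\int\min(dP_+,dP_-)$ is at least half the squared affinity. Therefore $\omega w_t^{(1)}\le0$ with probability at least $1/16$. On this event, convexity and (a) give $F_\omega(w_t)\ge F_\omega(0)\ge\min F_\omega+a^2/6$. Some fixed sequence of signs thus has dynamic regret at least $Ta^2/96$.

It remains to construct the distributions.

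**Entire loss, $1\le\beta\le2$.** Let $\psi$ be the Huber function with $\psi'(x)=\max\{-1,\min\{1,x/a\}\}$, and let $p=a^{\beta-1}\in[a,1]$. Draw $Z\in\{-1,0,1\}$ with $\Pr(Z=\pm1)=(p\pm\omega a)/2$, and set
$$f(w)=\tfrac12\|w\|^2+|Z|\,\psi\big(w^{(1)}-2aZ\big).$$
Assumption 1 holds. For points at distance $s\le2$, the gradients of $F_\omega$ differ by at most $s+p\min\{2,s/a\}\le4s^{\beta-1}$, so Assumption 2 holds.

If $|w^{(1)}|\le a$, then $\nabla F_\omega(w)=w-\omega a\mathbf e$, which gives (a). Since $\psi$ is $1$-Lipschitz, (b) holds with $v=4a^2$. The two laws of $Z$ have affinity $1-p+\sqrt{p^2-a^2}\ge1-a^2/p$, so (c) holds with $\delta=a^{3-\beta}$. Choose $a$ so that $8Ta^{5-\beta}=V$.

**Entire loss, $\beta\ge2$.** Take $f(w)=\frac12\|w\|^2-Zw^{(1)}$, where $Z=\pm1$ has mean $\omega a$. Both assumptions and (a)–(c) hold, with $v=2a$ and $\delta=a^2$. Choose $a$ so that $4Ta^3=V$.

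**One gradient.** Let $b=\max\{\beta,2\}$ and $r=a^{1/(b-1)}\ge a$. Let $\xi$ have density $\cos^2(\pi x/2)$ on $[-1,1]$, and set
$$f(w)=\|w\|^2-\omega ar\sin\big(w^{(1)}/r\big)+\xi w^{(1)} .$$
The gradient has norm at most $4$, and the Hessian lies between $I$ and $3I$. This gives Assumption 1 and (a), as well as Assumption 2 when $\beta\le2$.

When $\beta>2$, the $\nu$-th derivatives of $F_\omega$ at distance $s$ differ by at most $ar^{1-\nu}\min\{2,s/r\}\le2s^{\beta-\nu}$. So Assumption 2 holds in this case too. Property (b) holds with $v=2ar$.

At any query point, the two feedback laws are translates of the law of $\xi\mathbf e$, at distance at most $2a$ along $\mathbf e$. The square root of the density of $\xi$ has a derivative with squared $L^2$ norm $\pi^2/4$. The affinity is therefore at least $1-\pi^2a^2/2$, and (c) holds with $\delta=5a^2$. Choose $a$ so that $20Ta^{(3b-2)/(b-1)}=V$.

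In all three cases, $a\le1$, $V_T\le V$, and $a^2\ge(V/(20T))^\gamma\ge(V/T)^\gamma/8$. ∎

## 6 Conclusions and Future Work

Smoothness in the decision variable lowers the cost of functional variation from $\sqrt{TV_T}$ toward $T^{1/3}V_T^{2/3}$. Strongly adaptive methods obtain all of the improvement that one gradient permits. A second gradient reaches the limiting rate under ordinary smoothness, and in fixed dimension it is as good as the entire loss, up to logarithms.

Our bounds match in $T$ and $V$ up to logarithmic factors, which we have not optimized. We have not determined whether the factor $d$ in Corollary 1 is necessary. At $\beta=2$, that bound improves on $\sqrt{TV}$ when $d$ is below $(T/V)^{1/4}$ by a polylogarithmic factor. The best dimension-free rate with two gradients remains open.

## Appendix A. Proof of Lemma 1

Let $\zeta$ be uniform on the unit sphere. The divergence theorem gives
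$$\mathbb E\nabla h(c+ru)=\frac dr\,\mathbb E[h(c+r\zeta)\zeta].$$
Take the inner product with a unit vector $e$, and use $\mathbb E|\langle\zeta,e\rangle|\le1/\sqrt d$. ∎

## Appendix B. Proof of Lemma 2

The case $\beta=1$ follows from the gradient bound. Let $\beta>1$ and drop the index $t$. Put $s=\|x-y\|/B\le1$ and $z=(1-s)x$. The ball $z+s\mathbb B$ lies in $\Omega$, and all its points are within $2Bs$ of both $x$ and $y$.

Fix $p\in\{x,y\}$, and define
$$g(w)=f(w)-f(p)-\langle\nabla f(p),w-p\rangle,\qquad\xi=\nabla f(z)-\nabla f(p).$$
The function $g$ is convex and nonnegative, and $\xi$ is a subgradient of $g$ at $z$. For every unit vector $e$, it follows that $s\langle\xi,e\rangle_+\le g(z+se)$. Taking expectations and using the smoothness of $F$,
$$s\,\mathbb E\langle\xi,e\rangle_+\le H(2Bs)^\beta .$$

Now average over $e\in\{\pm d^{-1/2}\}^d$. By Khintchine's inequality, the average of $\langle\xi,e\rangle_+$ is at least $\|\xi\|/\sqrt{8d}$. Thus $\mathbb E\|\xi\|\le C\sqrt d\,s^{\beta-1}$.

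Adding the bounds for $p=x$ and $p=y$ gives $\mathbb E\|\nabla f(x)-\nabla f(y)\|\le C\sqrt d\,\|x-y\|^{\beta-1}$. The lemma follows because $\|\nabla f(x)-\nabla f(y)\|\le2G$. ∎

## Appendix C. Proof of Lemma 3

For $z\in\Omega$, let $P$ be the Taylor polynomial of degree $\nu$ of $s\mapsto h(x+s(z-x))$ at $0$. On $[0,r]$, we have $|P|\le\|h\|_\infty+H'(Br)^\beta$. Markov's inequality for polynomials gives
$$|\langle\nabla h(x),z-x\rangle|=|P'(0)|\le\frac{2\nu^2}{r}\big(\|h\|_\infty+H'(Br)^\beta\big).$$
Apply this to $z=e$ and $z=-e$ for a unit vector $e$, and take half the difference. ∎
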